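# A Sharp Dose Law for Poisson-TV Reconstruction in Fully Three-Dimensional ECT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much dose the Poisson-TV model of emission computed tomography (ECT) needs to display a lesion on a background free of false structures. The setting is an $N\times N\times N$ voxel grid, a fully three-dimensional scanner without attenuation, a uniform phantom that fills the field of view, and a dose $n$ giving at least of order $\ln N$ counts per detector bin. We prove that the reconstruction of the phantom becomes exactly constant at a critical regularization parameter of order $\sqrt{\ln N\,\ln\ln N/n}$. We then insert a sphere of contrast $a$ and radius $r$, where $r$ lies between a fixed multiple of the voxel size and $N^{-\kappa}$. One parameter, independent of $a$ and $r$, recovers the sphere when $na^2r^4\ge C\ln N\ln\ln N$. Every parameter exceeding the critical one by a fixed factor erases it when $na^2r^4\le c\ln N\ln\ln N$. The best possible test for such a sphere at an unknown location needs $na^2r^4$ of order $\ln N$. In this setting, total variation therefore misses the information limit by a factor of exact order $\ln\ln N$. The main step is a sharp estimate for backprojected noise in the dual norm of the total variation, a three-dimensional counterpart of the Leighton–Shor theorem.

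## 1 Introduction

Emission computed tomography (ECT) estimates the distribution of a radioactive tracer from photon counts. One of its main tasks is to reveal small regions of increased or decreased uptake. Lowering the dose makes the counts noisier, so a reconstruction method must suppress false structures without removing true ones.

The Poisson-TV model minimizes the negative Poisson log-likelihood plus $\lambda$ times the total variation (TV) of the image. Krol, Li, Shen and Xu [11] developed a preconditioned alternating projection algorithm for this model and tested it on a uniform phantom containing hot and cold spheres. With an empirically chosen $\lambda$, the background of their low-noise reconstruction was almost constant, with a coefficient of variation of $0.12\%$. They suggested that the dose might be reduced considerably. Their experiments raise two questions about the model itself. Which $\lambda$ removes the background noise? With that $\lambda$, how close does the model come to the smallest dose at which a lesion can be detected at all?

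Resolution and noise in penalized ECT are usually studied by linearization [8, 17], which does not describe an exactly flat image. Minimax rates for functions of bounded variation in inverse problems were obtained, up to logarithms, for a multiscale estimator in [6]. For TV denoising, risk bounds are given in [9] and elementwise bounds in the plane in [20]. The smallest parameter that flattens an image is a dual norm of the noise [16], and it was proposed as a universal threshold in [18].

Dimension three is critical for this dual norm in tomography. A ball of radius $r$ has perimeter of order $r^2$, and its X-ray transform also has $L^2$-norm of order $r^2$. Hence all $\ln N$ scales of the noise compete equally with the penalty. Treating the scales separately bounds the dual norm by $\ln N/\sqrt n$, while a single scale gives the lower bound $\sqrt{\ln N/n}$. The analogous critical problem for white noise in the plane has the answer $(\ln N)^{3/4}$; see Leighton and Shor [14], Talagrand [19], and Ding and Wirth [7]. Those upper bounds rely on parametrizing curves, a tool that is unavailable for surfaces of arbitrary topology.

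In the present paper we show that the correct order in three-dimensional tomography is
$$\lambda_0:=\sqrt{\frac{\ln N\,\ln\ln N}{n}}.$$
We work with the discrete model of [11], including its likelihood and nonnegativity constraint, under the assumptions listed in the abstract and made precise in Section 2. Theorem 5.1 locates the transition to a flat reconstruction at a parameter of order $\lambda_0$. Theorem 5.4 gives the dose law, and Proposition 5.3 gives the information limit. The scanner must accept a band of directions of positive width, as in fully three-dimensional PET. The parallel-hole SPECT geometry of the experiments in [11] is not covered.

For the upper bound we approximate an arbitrary surface by Lipschitz graphs, one block of scales at a time, and apply a Gaussian comparison to each graph. The approximation goes back to De Giorgi (see [15]). Summing deviations from flatness over scales is an idea familiar from Jones [10]. The lower bound is a scale-by-scale construction in the spirit of [2, 7, 14].

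The paper has six sections. Section 2 describes the model. Section 3 characterizes flat reconstructions and reduces the problem to a Gaussian supremum, which is estimated in Section 4. Section 5 treats the critical parameter and the dose, and Section 6 contains concluding remarks.

## 2 The Poisson-TV Model for Three-Dimensional ECT

In this section we describe the imaging system and collect the tools used later.

Let $\Omega:=[0,1]^3$ be divided into $N^3$ voxels, where $N=2^J$. An *image* is a function that is constant on each voxel and zero outside $\Omega$. As in [11], $\mathrm{TV}(u)$ is the sum over the voxels of the Euclidean norms of the three first differences inside $\Omega$, multiplied here by $N^{-2}$. It is within a factor $\sqrt3$ of $|Du|((0,1)^3)$. We put
$$\mathcal V:=\Big\{v: v \text{ is an image},\ \int v=0,\ \mathrm{TV}(v)\le1\Big\}.$$

Fix $\theta_0\in(0,1]$ and let $\Theta:=\{\theta\in S^2:|\theta_3|\le\theta_0\}$. The scanner records the lines $(x,\theta)$ with $\theta\in\Theta$, $x\in\theta^\perp$ and $|x|\le2$. They carry the measure $d\nu=dx\,d\theta$, and the X-ray transform is $Xu(x,\theta):=\int u(x+t\theta)\,dt$. The lines are partitioned into bins of diameter at most $C_b/N$ and measures $\nu_i\ge N^{-4}/C_b$, for a fixed $C_b$. We write $(Au)_i$ for the average of $Xu$ over the $i$-th bin. For data vectors we use $\langle p,q\rangle:=\sum_i\nu_ip_iq_i$ and the corresponding norm $\|\cdot\|$. Products and quotients of vectors are componentwise.

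The object is an image $f$ with $0\le f\le M$, and the background rate $\gamma>0$ is known. The counts are independent, with
$$g_i\sim\mathrm{Poisson}(m_i),\qquad m_i:=n\nu_i\mu_i,\qquad \mu:=Af+\gamma .$$
Put $y_i:=g_i/(n\nu_i)$ and $Z:=y-\mu$. A *reconstruction* is any solution of
$$\min\{F(u)+\lambda\,\mathrm{TV}(u): u\ge0\},\qquad F(u):=\langle Au,1\rangle-\langle y,\ln(Au+\gamma)\rangle, \tag{1}$$
over images $u$. Up to normalization this is model (7) of [11], and solutions exist by [11, Proposition 2.1].

The *uniform phantom* is the image equal to a fixed $f_0\in(0,M)$, and we put $\mu_0:=f_0A1+\gamma$. A *lesion object* is $f=f_0+a1_B$ with $0\le f\le M$. Here $B$ consists of the voxels whose centers lie within distance $r$ of a voxel center in $[1/4,3/4]^3$, and $2/N\le r\le N^{-\kappa}$ for a fixed $\kappa\in(0,1)$.

Constants $c,C>0$ depend only on $\theta_0,C_b,\gamma,f_0,M,\kappa$, and $N$ is taken sufficiently large. *With high probability* means with probability tending to one as $N\to\infty$, uniformly in the dose and the object. Throughout we assume that
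$$n\ge C_0N^4\ln N, \tag{2}$$
with $C_0$ a large constant. Poisson tail bounds then give $\mathbb E\max_i g_i/m_i\le C$ and, with high probability,
$$|Z|\le\mu/4. \tag{3}$$

Every great circle meets $\Theta$ in a set of length bounded below. The Fourier slice theorem and the Sobolev inequalities therefore give, for $v$ supported in $\Omega$,
$$\|Av\|\le\|Xv\|_{L^2(\nu)}\asymp\|v\|_{\dot H^{-1/2}}\le C\|v\|_{3/2}\le C|Dv|(\mathbb R^3). \tag{4}$$
By the trace and Poincaré inequalities, $|Dv|(\mathbb R^3)\le C$ on $\mathcal V$. Thus the seminorm
$$\|p\|_*:=\sup_{v\in\mathcal V}\langle Av,p\rangle$$
satisfies $\|p\|_*\le C\|p\|$. We also have $\langle Av,1\rangle=|\Theta|\int v$. For a lesion, $A1_B\le Cr$, and $A1_B$ is supported on lines passing within $Cr$ of the center. These facts give $\|A1_B\|\asymp r^2$.

We use four standard probabilistic results.

* *Gaussian comparison* [1, Theorem 2.2.3]. If two Gaussian processes have the same mean function and the increments of the first have smaller variances, then the first has the smaller expected supremum.
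* *Gaussian concentration* [1, Section 2.1]. If all variances of a Gaussian process are at most $\sigma^2$, its supremum exceeds its expectation by $\sigma t$ with probability at most $e^{-t^2/2}$.
* *Tail comparison* [13, Lemma 4.6]. Let $(\alpha_i)$ and $(\beta_i)$ be sequences of independent symmetric variables with $\mathbb P(|\alpha_i|>t)\le L\,\mathbb P(|\beta_i|>t)$ for all $t>0$, where $L\geq 1$. Then $\mathbb E\|\sum\alpha_ix_i\|\le L\,\mathbb E\|\sum\beta_ix_i\|$ in any seminorm.
* *Poisson Poincaré inequality* [12, Chapter 18]. We have $\operatorname{Var}\Phi(g)\le\sum_im_i\,\mathbb E(\Phi(g+e_i)-\Phi(g))^2$, where $e_i$ is the $i$-th unit vector.

For the coarea formula, slicing and other facts on functions of bounded variation we refer to [3]. The letter $\zeta$, with any indices, denotes independent standard Gaussian variables.

## 3 Characterization of Flat Reconstructions

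In this section we characterize the parameters for which (1) has a constant solution. We then replace the Poisson noise by Gaussian noise.

When (3) holds, $F$ is strictly convex on the nonnegative constants. Let $\hat c$ be its minimizer among them, and put
$$\hat\mu:=\hat cA1+\gamma,\qquad \Gamma:=\|y/\hat\mu-1\|_*.$$

**Proposition 3.1.** *Suppose that (3) holds and $\hat c>0$. If $\lambda>\Gamma$, then $\hat c$ is the only reconstruction. If $\lambda<\Gamma$, then no reconstruction is constant.*

*Proof.* The derivative of $F$ at $\hat c$ is $v\mapsto\langle Av,1-y/\hat\mu\rangle$, and it vanishes on constants. By convexity, $F(u)\ge F(\hat c)-\Gamma\,\mathrm{TV}(u)$, which gives the first claim. If $\lambda<\Gamma$, choose $v\in\mathcal V$ with $\langle Av,y/\hat\mu-1\rangle>\lambda$. For small $t>0$, the image $\hat c+tv$ is nonnegative and has a smaller objective value than $\hat c$. ∎

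**Lemma 3.2.** *For a lesion object, including the case $a=0$, with high probability $\hat c>0$ and*
$$\big|\Gamma-\|Z/\mu_0\|_*\big|\le C\big(|a|r^2+n^{-1/2}J^{1/4}\big).$$

*Proof.* On the constants, $F'(f_0)=-\langle A1,(Z+aA1_B)/\mu_0\rangle$. By Chebyshev's inequality, its modulus is at most $C(|a|r^2+n^{-1/2}J^{1/4})$ with high probability, and this quantity tends to zero. By (3), $F''\ge c$ on $[0,2f_0]$. Hence $|\hat c-f_0|$ obeys a bound of the same form. The claim now follows from $\|p\|_*\le C\|p\|$ and
$$y/\hat\mu-1=Z/\mu_0+aA1_B/\mu_0+y(1/\hat\mu-1/\mu_0).\qquad∎$$

The relevant Gaussian quantity is
$$\mathcal W:=\mathbb E\sup_{v\in\mathcal V}\sum_i\sqrt{\nu_i}\,\zeta_i(Av)_i .$$

**Lemma 3.3.** *For any object and for $\mu'\in\{\mu,\mu_0\}$,*
$$\mathbb E\|Z/\mu'\|_*\asymp \mathcal W/\sqrt n,\qquad \operatorname{Var}\|Z/\mu'\|_*\le C/n.$$

*Proof.* Write $\Phi(g):=\|Z/\mu'\|_*=\max_{v\in\mathcal V}\sum_i(g_i-m_i)a_i(v)$, where $a_i(v):=(Av)_i/(n\mu_i')$. Then $\sum_im_ia_i(v)^2\asymp\|Av\|^2/n$. Replacing $g_i-m_i$ by $g_i-g_i'$, with $g'$ an independent copy of $g$, changes $\mathbb E\Phi$ by a factor of at most two.

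The variable $g_i-g_i'$ is a sum of $s_i\sim\mathrm{Poisson}(2m_i)$ independent signs. By Jensen's inequality we may replace the signs by Gaussians at the cost of a factor $\sqrt{\pi/2}$. Gaussian comparison, conditionally on the $s_i$, and the bound $\mathbb E\max_i\sqrt{s_i/m_i}\le C$ give the upper estimate.

For the lower estimate, Stirling's formula gives $\mathbb P(g_i=j)\ge cj^{-1/2}e^{-(j-m_i)^2/m_i}$ for $j\ge m_i$. Sum this over $(t+2)\sqrt{m_i}<j-m_i\le(t+4)\sqrt{m_i}$, and use $\mathbb P(g_i'\le m_i+2\sqrt{m_i})\ge3/4$. We obtain
$$\mathbb P(|g_i-g_i'|>t\sqrt{m_i})\ge ce^{-3t^2}\ge c\,\mathbb P(|\zeta_i|>3t).$$
Tail comparison and Gaussian comparison finish this estimate.

Finally, let $v_g$ attain the maximum at $g$. Then $\Phi(g)-\Phi(g\pm e_i)\le|a_i(v_g)|$. In the Poincaré inequality, apply this directly to the negative parts of the differences. For the positive parts, first use the identity $m_i\mathbb E\varphi(g+e_i)=\mathbb E\,g_i\varphi(g)$. The result is
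$$\operatorname{Var}\Phi\le\mathbb E\sum_i(m_i+g_i)a_i(v_g)^2\le C/n.\qquad∎$$

## 4 Analysis of the Backprojected Noise

In this section we prove that $\mathcal W\asymp\sqrt{J\ln J}$. We set
$$K:=\lceil2\log_2J\rceil,\qquad b:=2^K\in[J^2,2J^2],\qquad R:=\sqrt{JK}.$$

### 4.1 The upper bound

Let $P\subset\Omega$ be a dyadic cube of side $s=2^{-\ell}$, where $0\le\ell<J$. Let $h_{P,i}$, $1\le i\le7$, be its Haar functions, with values $\pm1$ on $P$. Define
$$c_{P,i}(v):=s^{-1}\int v\,h_{P,i},\qquad H(v):=\sum_{P,i}\zeta_{P,i}\,c_{P,i}(v).$$

**Lemma 4.1.** *We have $\mathcal W\le C\,\mathbb E\sup\{H(v):v\in BV(\mathbb R^3),\ |Dv|(\mathbb R^3)\le1\}$.*

*Proof.* An image of mean zero has the expansion $v=\sum s^{-2}c_{P,i}(v)h_{P,i}$. For any test function $u$,
$$\sum_{P,i}\Big(s^{-2}\int u\,h_{P,i}\Big)^2\le\sum_Ps^{-4}\iint_{P\times P}|u(x)-u(x')|^2\le C\iint\frac{|u(x)-u(x')|^2}{|x-x'|^4}.$$
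The last integral is a multiple of $\|u\|_{\dot H^{1/2}}^2$. By duality and (4), $\|Av\|^2\le C\sum c_{P,i}(v)^2$. Gaussian comparison completes the proof. ∎

Split $H=\sum_{k\ge0}H_k$, where the *block* $H_k$ contains the levels $kK\le\ell<(k+1)K$. For $k\ge1$, split further $H_k=\sum_QH_Q$. Here $Q$ runs over the dyadic cubes of side $b^{1-k}$, and $H_Q$ contains the terms of $H_k$ with $P\subset Q$.

Let $G$ be the maximum, over blocks and points $x$, of the sum of $|\zeta_{P,i}|$ over the terms of that block with $x\in P$. Each sum has at most $7K$ terms, and there are at most $J8^J$ distinct sums. The Cauchy–Schwarz inequality and the chi-square tail bound give $\mathbb EG^2\le CR^2$, and $G\le CR$ except with probability $2^{-J}$. By the Poincaré inequality, $|c_{P,i}(v)|\le C|Dv|(\operatorname{int}P)$. Therefore
$$|H_Q(v)|\le CG\,|Dv|(Q),\qquad |H_Q(v)|\le G\,b^{k+1}\|v\|_{L^1(Q)}. \tag{5}$$
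The same bounds hold for $H_k$, $k\geq 0$, with $Q$ replaced by $\Omega$.

The coefficients $c_{P,i}$ scale like the perimeter. When studying one $H_Q$, we may therefore take $Q$ to be the unit cube centered at the origin. The sides $s$ then lie in $(b^{-2},b^{-1}]$, and the second bound in (5) becomes $Gb^2\|v\|_{L^1(Q)}$.

For a unit vector $e$, use orthogonal coordinates $(x',t)$ with $t=x\cdot e$. Put $S:=(-2,2)^2$, $I:=(-2,2)$ and $U:=S\times I$. Then $Q\subset U\subset Q^*:=7Q$.

The next lemma is deterministic.

**Lemma 4.2.** *There is an absolute constant $L_0$ with the following property. Let $u$ be the indicator of a set of finite perimeter in $U$, and let $\mathcal E:=(|Du|-D_tu)(U)$. Then there is an $L_0$-Lipschitz function $\psi:S\to[-2,2]$ such that*
$$\int_S|\nabla\psi|^2+\big|D(u-1_{\{t>\psi\}})\big|(U)\le C\mathcal E .$$
*If the graph of $\psi$ meets $Q$, then $|Du|(U)\ge c$.*

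*Proof.* Let $\beta$ be the projection onto $S$ of the nonnegative measure $|Du|-D_tu$. Slicing in $t$ gives $D_tu(E\times I)\le|E|$ for Borel sets $E\subset S$. Hence
$$|Du|(E\times I)\le|E|+\beta(E). \tag{6}$$
Put $\psi_0:=2-\int_Iu\,dt$. A unit vector $(\omega',\omega_t)$ satisfies $|\omega'|^2\le2(1-\omega_t)$. The Cauchy–Schwarz inequality therefore gives
$$|D\psi_0|(E)\le\sqrt{2\beta(E)\,(|E|+\beta(E))}. \tag{7}$$

Let $S_1$ be the set of $x'$ such that $\beta(S\cap B(x',\rho))\le\pi\rho^2$ for all $\rho>0$. The maximal inequality gives $|S\setminus S_1|\le C\mathcal E$. By (7), the maximal function of $|D\psi_0|$ is at most $2$ on $S_1$. Consequently $\psi_0$ is $L_0$-Lipschitz on $S_1$ outside a null set [3, Section 5.3]. Extend it to an $L_0$-Lipschitz function $\psi:S\to[-2,2]$. Differentiating (7) gives $|\nabla\psi|^2\le4\,d\beta/dx'$ almost everywhere on $S_1$. Thus $\int|\nabla\psi|^2\le C\mathcal E$.

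The points $x'$ whose slice $u(x',\cdot)$ has a downward jump form a set of area at most $\mathcal E$. Let $S_0$ be its union with $S\setminus S_1$, so that $|S_0|\le C\mathcal E$. The function $w:=u-1_{\{t>\psi\}}$ vanishes on almost every slice outside $S_0$. Slicing and (6) give $|D_tw|(U)\le C\mathcal E$.

The measure $Dw$ is carried by the graph of $\psi$ and by the reduced boundary of the set. Their normals agree up to sign almost everywhere on the intersection. The part of the reduced boundary whose normal has $t$-component below $1/2$ has area at most $2\mathcal E$. On the rest of the two surfaces, $|Dw|\le C|D_tw|$. This proves the estimate.

If the graph meets $Q$, then $|\psi|<2$ on a disc of area $c$. Almost every slice over this disc, outside $S_0$, has a jump. So $|Du|(U)\ge c-C\mathcal E$. Since $\mathcal E\le2|Du|(U)$, the last claim follows. ∎

We next estimate the noise on graphs. Fix a $1/J$-net $\mathcal N\subset S^2$ with at most $CJ^2$ points.

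**Lemma 4.3.** *Except with probability $C2^{-J}$, we have $G\le CR$ and*
$$H_Q(1_{\{t>\psi\}})\le \frac{CK^2}{R}+R\int_S|\nabla\psi|^2$$
*for all $Q$, all $e\in\mathcal N$, and all $L_0$-Lipschitz functions $\psi:S\to[-2,2]$.*

*Proof.* Fix $Q$ and $e$, and write $Y(\psi):=H_Q(1_{\{t>\psi\}})$ for any measurable $\psi$.

Given $\psi$ and $\tilde\psi$, let $l_P(x')$ be the length of the part of $P$ that lies over $x'$ between the two graphs. The function $l_P$ is supported on a set of area at most $3s^2$. Hence the corresponding coefficients differ by at most $s^{-1}\int l_P\le\sqrt3\|l_P\|_2$. On each level, $\sum_Pl_P^2\le|\psi-\tilde\psi|^2$. Summing over the $K$ levels gives
$$\mathbb E\big(Y(\psi)-Y(\tilde\psi)\big)^2\le CK\|\psi-\tilde\psi\|_2^2. \tag{8}$$
An $L_0$-Lipschitz graph meets at most $Cs^{-2}$ cubes of side $s$, and their coefficients are at most $s^2$. All other coefficients vanish. For such graphs,
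$$\mathbb EY(\psi)^2\le Cb^{-2}. \tag{9}$$

Fix $\alpha\in b^{-4}\mathbb Z\cap[-3,3]$. Let $\Phi_\alpha$ be the supremum of $Y(\psi)-R\int|\nabla\psi|^2$ over the $L_0$-Lipschitz functions of mean $\alpha$. Expand $\psi$ in the orthonormal cosine basis of $S$, with coefficients $\psi_j$, and let $\Pi\psi$ retain the terms with $|j|\le b^4$. Then $\|\psi-\Pi\psi\|_2\le Cb^{-4}$. By (5), replacing $Y(\psi)$ with $Y(\Pi\psi)$ costs at most $CGb^{-2}$, whose expectation is at most $C/R$. Now (8) and Gaussian comparison give
$$\mathbb E\Phi_\alpha\le \frac CR+\mathbb E\sup_{(\psi_j)}\sum_{0<|j|\le b^4}\Big(\sqrt{CK}\,\zeta_j\psi_j-cR|j|^2\psi_j^2\Big)\le\frac CR+\frac{CK}R\sum_{0<|j|\le b^4}\frac1{|j|^2}.$$
The index $j$ is two-dimensional, so the last sum is at most $CK$. Thus $\mathbb E\Phi_\alpha\le CK^2/R$.

By (9) and Gaussian concentration,
$$\Phi_\alpha\le CK^2/R+C\sqrt J/b\le CK^2/R$$
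except with probability $e^{-10J}$. Take a union bound over the at most $C8^JJ^2b^4$ choices of $Q,e,\alpha$. A general $\psi$ has one of the means $\alpha$ after a shift by at most $b^{-4}$. By (5), this shift costs at most $CRb^{-2}\le C/R$. ∎

Combining the two lemmas, we bound each $H_Q$ by the variation of $v$ and its deviation from a single direction. Below, $Dv(Q^*)$ denotes the vector $\int_{Q^*}\nabla v$.

**Lemma 4.4.** *On the event of Lemma 4.3, every smooth $v$ and every $Q$ satisfy*
$$H_Q(v)\le\frac{CK^2}R|Dv|(Q^*)+CR\big(|Dv|(Q^*)-|Dv(Q^*)|\big).$$

*Proof.* Choose $e\in\mathcal N$ within $1/J$ of the direction of $Dv(Q^*)$, or arbitrarily if this vector is zero. Apply Lemma 4.2 to $u=1_{\{v>\tau\}}$. If the graph of $\psi$ misses $Q$, then $H_Q(1_{\{t>\psi\}})=0$. Otherwise $|Du|(U)\ge c$. In both cases, (5) and Lemma 4.3 give
$$H_Q(u)\le CK^2R^{-1}|Du|(U)+CR\,(|Du|-e\cdot Du)(U).$$
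Since $H_Q$ vanishes on constants, we may integrate in $\tau$ by the coarea formula. Then enlarge $U$ to $Q^*$. Finally, use $e\cdot Dv(Q^*)\ge|Dv(Q^*)|-|Dv|(Q^*)/J$ and $R/J=K/R$. ∎

The second term in Lemma 4.4 has a large coefficient, but it telescopes over the blocks.

**Proposition 4.5.** *We have $\mathcal W\le CR$.*

*Proof.* Work on the event of Lemma 4.3, and let $|Dv|(\mathbb R^3)\le1$. Fix an even mollifier $\phi$ supported in the unit ball, and write $\phi_s:=s^{-3}\phi(\cdot/s)$. For integers $k$, put
$$v_k:=v*\phi_{b^{-k}},\qquad T_k:=\|\nabla v_k\|_1\in[0,1].$$
By (5), $|H_0(v)|\le CR$ and $|H_k(v-v_{k+2})|\le CR/b$.

Fix $k\ge1$, and let $Q$ run over the whole lattice of cubes of side $b^{1-k}$. The cubes $Q^*$ cover almost every point $7^3$ times. Let $z$ be the convolution of $\phi_{b^{2-k}}$ with the direction field of $\nabla v_{k-2}$. Then
$$|z|\le1,\qquad |\nabla z|\le Cb^{k-2},\qquad \int z\cdot dDv=T_{k-2}.$$
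In particular, $z$ oscillates by at most $C/b$ on each $Q^*$. It follows that
$$\sum_Q|Dv_{k+2}(Q^*)|\ge7^3\int z\cdot\nabla v_{k+2}-\frac Cb\ge7^3T_{k-2}-\frac Cb .$$
Therefore the nonnegative quantity
$$\mathcal E_k:=\sum_Q\big(|Dv_{k+2}|(Q^*)-|Dv_{k+2}(Q^*)|\big)$$
is at most $7^3(T_{k+2}-T_{k-2})+C/b$. Summing over $1\le k\le J/K$ gives $\sum_k\mathcal E_k\le C$. Lemma 4.4, applied to $v_{k+2}$ in block $k$, now yields
$$H(v)\le CR+C\,\frac JK\cdot\frac{K^2}R+CR\sum_k\mathcal E_k\le CR.$$

Off the event of Lemma 4.3, the supremum of $H$ is at most $CJG$ by (5). This contributes at most $CJR2^{-J/2}$ to the expectation. Lemma 4.1 completes the proof. ∎

### 4.2 The lower bound

We first work on the torus $\mathbb T:=(\mathbb R/2\pi\mathbb Z)^3$. Let $\xi_j$ be standard complex Gaussians, independent except for the relation $\xi_{-j}=\overline{\xi_j}$. Put
$$\xi(x):=\sum_{0<|j|\le2^J}|j|^{-1/2}\xi_je^{ij\cdot x},\qquad \Lambda_J:=\sup\Big\{\int_{\mathbb T}\xi v:\|\nabla v\|_1\le1\Big\}.$$

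**Lemma 4.6.** *We have $\mathbb E\Lambda_J\ge cR$.*

*Proof.* Let $k_*\asymp J/K$ be the largest integer with $b^{4k_*+2}\le2^J$. For $1\le k\le k_*$, let $\mathbb B_k$ be the frequency band $b^{4k+1}<|j|\le b^{4k+2}$. For a unit vector $e$, a prime denotes the component orthogonal to $e$. With $\delta:=J^{-1/4}$, define
$$w_{k,e}(x):=\sum_{j\in\mathbb B_k}\frac{|j|^{-1/2}\xi_je^{ij\cdot x}}{|j'|^2+\delta^2|j|^2}.$$
Since $\delta|j|\ge1$, the lattice sums for the variances are comparable to the corresponding integrals. On the sphere,
$$\int_{S^2}\frac{d\theta}{|\theta'|^2+\delta^2}\asymp\ln\frac1\delta\asymp K,\qquad \int_{S^2}\frac{d\theta}{(|\theta'|^2+\delta^2)^2}\asymp\delta^{-2}.$$
Thus $w=w_{k,e}$ satisfies, at every point,
$$\mathbb E\,\xi w\asymp K^2,\qquad \mathbb E|\nabla'w|^2\le CK^2,\qquad \mathbb E|\nabla w|^2\le CK\delta^{-2}, \tag{10}$$
$$\mathbb Ew^2\le C\delta^{-2}b^{-8k-2},\qquad \mathbb E|D^2w|^2\le C\delta^{-2}b^{8k+4}. \tag{11}$$

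Start with $v_1:=\sin x_1$. At step $k$, divide $\mathbb T$ into cubes $Q$ of side $2\pi b^{-4k}$. Write the average of $\nabla v_k$ on $Q$ as $p_Qe_Q$, with $p_Q\ge0$ and $|e_Q|=1$. Let $\chi_Q\in[0,1]$ be a rescaled copy of a fixed smooth cutoff, supported in $Q$ and equal to one on its middle half. Define
$$v_{k+1}:=v_k+R^{-1}\sum_Qp_Q\,\chi_Q\,w_{k,e_Q}.$$
The function $v_k$ depends only on the earlier bands, and the increment is linear in band $k$. Hence $\mathbb Ev_k=v_1$ for all $k$.

We first bound the variation. For any vector $q$,
$$|e+q|\le1+q\cdot e+|q'|^2+2|q|\,1_{\{|q|>1/2\}}.$$
Take $q=R^{-1}\chi_Q\nabla w_{k,e_Q}$ and condition on the earlier bands. Then $q$ is a centered Gaussian vector. By (10), $\mathbb E|q'|^2\le CK/J$ and $\mathbb E|q|^2\le CJ^{-1/2}$. The expectation of the last term above is at most $C\mathbb E|q|^8\le CJ^{-2}$. Therefore
$$\mathbb E|e_Q+q|\le1+CK/J.$$
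By (11), the term containing $\nabla\chi_Q$ has expected size at most $Cp_Q/b$.

Put $A_k:=\max_{i\le k}\mathbb E\|\nabla v_i\|_1$. From (10) and (11) we have $\mathbb E\|D^2v_k\|_1\le Cb^{4k-2}A_k$. By the Poincaré inequality, replacing $\nabla v_k$ with its cube averages costs at most $Cb^{-2}A_k$ in expected $L^1$-norm. Altogether,
$$A_{k+1}\le(1+CK/J)A_k .$$
So the final function $v:=v_{k_*+1}$ satisfies $\mathbb E\|\nabla v\|_1\le C$. The same estimates show that each step at most doubles $(\mathbb E\|\nabla v_k\|_2^2)^{1/2}$. Hence $(\mathbb E\|\nabla v\|_1^2)^{1/2}\le C2^{k_*}$.

We next bound the correlation with the noise. Jensen's inequality gives $\mathbb E\sum_Q|Q|p_Q\ge\sum_Q|\int_Q\nabla v_1|\ge c$. Conditioning on all frequencies outside $\mathbb B_k$ and using (10), we get
$$\mathbb E\int\xi\,(v_{k+1}-v_k)\ge cK^2/R.$$
Summation over $k$ gives $\mathbb E\int\xi v\ge cJK/R=cR$.

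By the Sobolev inequality, the variables defining $\Lambda_J$ have bounded variances. Gaussian concentration gives $\Lambda_J\le\mathbb E\Lambda_J+C\sqrt J+Y$, where $Y\ge0$ and $\mathbb EY^2\le4^{-J}$. Consequently,
$$cR\le\mathbb E\big(\Lambda_J\|\nabla v\|_1\big)\le C\big(\mathbb E\Lambda_J+\sqrt J\big)+C2^{k_*-J}.$$
Since $R/\sqrt J\to\infty$, the lemma follows. ∎

We can now determine the order of $\mathcal W$.

**Theorem 4.7.** *We have $\mathcal W\asymp\sqrt{\ln N\,\ln\ln N}$.*

*Proof.* The upper bound is Proposition 4.5. For the lower bound, use Lemma 4.6 with $J':=\lfloor J/4\rfloor$ in place of $J$. Apply a smooth low-pass filter, whose kernel has bounded $L^1$-norm. At the cost of a constant factor, this restricts the supremum in $\Lambda_{J'}$ to trigonometric polynomials $p$ of mean zero and degree at most $2^{J'+1}$.

Fix $\chi\in C_c^\infty((0,1)^3)$ whose translates by $\frac14\mathbb Z^3$ sum to one. Put $u_p(x):=\chi(x)p(8\pi x)$, and let $v_p$ be the image formed by the voxel averages of $u_p$. Then $\int v_p=0$ and $\mathrm{TV}(v_p)\le C\|\nabla p\|_1$.

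The periodization of $u_p$ is $p(8\pi\cdot)$. Testing against periodic functions multiplied by a fixed cutoff therefore gives $\|p\|_{H^{-1/2}(\mathbb T)}\le C\|u_p\|_{\dot H^{-1/2}}$. The error caused by voxels and bins satisfies
$$\|Av_p-Xu_p\|_{L^2(\nu)}\le CN^{-1}\|\nabla u_p\|_\infty\le CN^{-1}2^{3J'}\|p\|_{H^{-1/2}(\mathbb T)} .$$
Since $N^{-1}2^{3J'}\le N^{-1/4}$, (4) gives $\|Av_p\|\ge c\|p\|_{H^{-1/2}(\mathbb T)}$. The map $p\mapsto v_p$ is linear, so Gaussian comparison yields $\mathcal W\ge c\,\mathbb E\Lambda_{J'}$. ∎

## 5 The Critical Parameter and Lesion Recovery

In this section we apply Theorem 4.7 to model (1), under the standing assumptions of Section 2. Define the deterministic number
$$\lambda_*:=\mathbb E\|Z/\mu_0\|_*,$$
where the object is the uniform phantom.

**Theorem 5.1.** *We have $c\lambda_0\le\lambda_*\le C\lambda_0$. For the uniform phantom and each fixed $\eta\in(0,1)$, the following hold with high probability.*

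*(i) For every $\lambda\ge(1+\eta)\lambda_*$, the reconstruction is unique and constant.*

*(ii) For every $\lambda\le(1-\eta)\lambda_*$, no reconstruction is constant.*

*Proof.* The order of $\lambda_*$ follows from Lemma 3.3 and Theorem 4.7. By Lemmas 3.2 and 3.3, with high probability $|\Gamma-\lambda_*|\le Cn^{-1/2}J^{1/4}$, which is $o(\lambda_0)$. Now apply Proposition 3.1. ∎

A parameter of the same order controls the error for every bounded object.

**Theorem 5.2.** *There is a constant $C_1$, with $C_1\lambda_0\ge2\lambda_*$, such that the following holds. Let $0\le f\le M$ be any object, let $C_1\lambda_0\le\lambda\le1$, and put $V:=\mathrm{TV}(f)+\lambda$. With high probability, every reconstruction $\hat f$ satisfies, for all $\tau>0$,*
$$\big|\{|\hat f-f|>\tau\}\big|\le C\Big(\lambda^{1/4}V^{5/4}\tau^{-3/2}+(\lambda+N^{-1})^{1/3}V^{4/3}\tau^{-4/3}\Big). \tag{12}$$

*Proof.* By Lemma 3.3, Theorem 4.7 and Chebyshev's inequality, for large $C_1$ we may assume that (3) holds and that
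$$\|Z/\mu\|_*\le\lambda/2,\qquad |\langle A1,Z/\mu\rangle|\le\lambda_0 .$$
Put $w:=\hat f-f$, $q:=Aw/\mu>-1$, and $D:=\langle\mu,q-\ln(1+q)\rangle$. Since $q-\ln(1+q)\ge c\min\{q^2,|q|\}$, every data vector $p$ satisfies
$$|\langle Aw,p\rangle|\le C\big(\sqrt D\,\|p\|+D\|p\|_\infty\big). \tag{13}$$
In particular, $|\int w|\le C(\sqrt D+D)$.

By (3),
$$F(\hat f)-F(f)=\langle y,q-\ln(1+q)\rangle-\langle Aw,Z/\mu\rangle\ge\tfrac34D-\tfrac\lambda2\mathrm{TV}(w)-\lambda_0\Big|\int w\Big|.$$
The last term has modulus at most $D/4+C\lambda_0^2$. By minimality,
$$F(\hat f)-F(f)\le\lambda\big(\mathrm{TV}(f)-\mathrm{TV}(\hat f)\big)\le\l\big(2\mathrm{TV}(f)-\mathrm{TV}(w)\big),$$
where the coefficient on the right is again $\lambda$. Combining the two estimates gives
$$D\le C\lambda V,\qquad |Dw|(\mathbb R^3)+\|w\|_{3/2}\le CV. \tag{14}$$

We express local averages of $w$ through a filter of the type used in [5]. Choose a smooth even weight $\varpi\ge0$, supported in $\Theta$ and positive on the equator. The operator $X^*\varpi X$, formed with all lines, is a Fourier multiplier that is positive, smooth away from the origin, and homogeneous of degree $-1$. Hence $\Psi:=(X^*\varpi X)^{-1}\phi$ satisfies $|D^j\Psi(x)|\le C(1+|x|)^{-4-j}$ for $j=0,1$.

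For $x_0\in\Omega$ and $N^{-1}\le s\le1$, put $W:=\varpi\,X\big(s^{-4}\Psi((\cdot-x_0)/s)\big)$. Then
$$(w*\phi_s)(x_0)=\int Xw\,W\,d\nu .$$
Let $d$ be the distance of a line from $x_0$, and let $\bar W$ denote the bin averages of $W$. The decay of $\Psi$ gives
$$|W|\le Cs^{-3}(1+d/s)^{-3},\qquad |W-\bar W|\le CN^{-1}s^{-4}(1+d/s)^{-3}.$$
In particular, $\|\bar W\|\le Cs^{-2}$. By Hölder's inequality and (14),
$$\Big|\int Xw\,(W-\bar W)\,d\nu\Big|\le\frac C{Ns^4}\int\frac{|w(x)|\,dx}{(1+|x-x_0|/s)^2}\le\frac{CV}{Ns^3}.$$
Applying (13) to $\bar W$, we obtain
$$\|w*\phi_s\|_{L^\infty(\Omega)}\le C\big(\sqrt{\lambda V}\,s^{-2}+(\lambda+N^{-1})Vs^{-3}\big). \tag{15}$$
For $s<N^{-1}$, the same bound follows from $\|w*\phi_s\|_\infty\le Cs^{-2}\|w\|_{3/2}$.

Choose $s$ to be a large constant times
$$(\lambda V)^{1/4}\tau^{-1/2}+\big((\lambda+N^{-1})V/\tau\big)^{1/3}.$$
If $s\le1$, the right side of (15) is at most $\tau/2$. The set in (12) then has volume at most $2\|w-w*\phi_s\|_1/\tau\le CsV/\tau$. If $s>1$, this bound follows from $\|w\|_1\le CV$. Substituting the value of $s$ proves (12). ∎

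For comparison, we compute the dose needed by the best test. The argument is the usual combination of a scan statistic and a second moment bound; compare [4].

**Proposition 5.3.** *Consider testing the uniform phantom against a lesion object with known $a$ and $r$ and unknown center. If $na^2r^4\ge C\ln N$, some test has both error probabilities tending to zero. If $na^2r^4\le c\ln N$, then for every test the sum of the two worst-case error probabilities is at least $1-o(1)$.*

*Proof.* By Bernstein's inequality and (2), with high probability
$$|\langle A1_B,Z\rangle|\le Cr^2\sqrt{\ln N/n}$$
for all of the at most $N^3$ sets $B$. For the true lesion, $\langle A1_B,y-\mu_0\rangle$ has mean of modulus at least $c|a|r^4$. Thresholding the largest modulus of these statistics proves the first claim.

For the second claim, choose the center uniformly at random. Under the uniform phantom, the product of the likelihood ratios for $B$ and $B'$ has expectation
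$$\exp\big(na^2\langle A1_B,A1_{B'}/\mu_0\rangle\big).$$
If the centers are at distance $d$, the lines passing within $Cr$ of both have measure at most $Cr^2\min\{1,r^2/d^2\}$. The exponent is therefore at most $Cna^2r^4\min\{1,r^2/d^2\}$.

Pairs with $d\ge\sqrt r$ contribute at most $1+o(1)$ to the second moment of the averaged likelihood ratio. The other pairs contribute at most $Cr^{3/2}\exp(Cna^2r^4)$. This tends to zero when $c$ is small, because $r\le N^{-\kappa}$. Hence the total variation distance between the two data distributions tends to zero. ∎

Finally, we state the dose law.

**Theorem 5.4.** *For each $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$ such that the following hold for every lesion object.*

*(i) Let $\lambda=C_1\lambda_0$, a parameter for which the uniform phantom has a constant reconstruction with high probability. If $r\ge C_\eta/N$ and*
$$na^2r^4\ge C_\eta\ln N\,\ln\ln N,$$
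*then with high probability every reconstruction satisfies $|\hat f-f|\le\eta|a|$ on all of $\Omega$, except on a set of volume at most $\eta|B|$.*

*(ii) If*
$$na^2r^4\le c_\eta\ln N\,\ln\ln N,$$
*then with high probability the reconstruction is constant for every $\lambda\ge(1+\eta)\lambda_*$.*

*Proof.* In (i), $\lambda\le|a|r^2$ when $C_\eta$ is large, so $V\le C|a|r^2$. With $\tau=\eta|a|$, the right side of (12) is at most
$$C\eta^{-3/2}r^3\bigg[\Big(\frac{\lambda}{|a|r^2}\Big)^{1/4}+\Big(\frac{\lambda+N^{-1}}r\Big)^{1/3}\bigg].$$
Since $|B|\asymp r^3$ and $\lambda/r\le M\lambda/(|a|r^2)$, this is at most $\eta|B|$ for large $C_\eta$.

For (ii), we have $\mu\le(1+\rho)\mu_0$ with $\rho:=C|a|r$. Add independent Poisson counts to raise the intensity to $(1+\rho)\mu_0$. Then retain each count with probability $1/(1+\rho)$, which produces data from the uniform phantom. Jensen's inequality at each of these two steps gives
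$$\mathbb E\|Z/\mu_0\|_*\le(1+\rho)\lambda_* .$$
By (2), $\lambda_*\le C/N\le Cr$, so $\rho\lambda_*\le C|a|r^2$. Lemmas 3.2 and 3.3 now give, with high probability,
$$\Gamma\le\lambda_*+C|a|r^2+o(\lambda_0).$$
This is less than $(1+\eta)\lambda_*$ when $c_\eta$ is small. Proposition 3.1 completes the proof. ∎

Suppose that $N$ is the largest power of two allowed by (2). Since $|a|\le M$, the dose condition in (i) then implies $r\ge C_\eta/N$ for large $N$. So on this grid the theorem covers lesions of fixed contrast as well as large faint ones.

## 6 Concluding Remarks

For a uniform phantom in a fully three-dimensional scanner, and under the count condition (2), the Poisson-TV model removes all background noise at a parameter of order $\sqrt{\ln N\ln\ln N/n}$. One parameter of this order recovers hot and cold spheres throughout the range of sizes in Theorem 5.4. The required dose exceeds that of the best test by a factor of order $\ln\ln N$, although the test is given the radius and contrast and the reconstruction is not.

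This factor belongs to the model. In the range $\ln N\ll na^2r^4\ll\ln N\ln\ln N$ the lesion is detectable. Yet every parameter outside an arbitrarily small fixed relative window around $\lambda_*$ either erases it or leaves false structure in the uniform phantom.

Several questions remain open. We have not determined the asymptotic constant in $\lambda_*$ or the behavior inside the critical window. Theorem 5.2 applies to nonuniform objects, but its bound involves the variation of the whole object, so it does not give the dose law for a small lesion within a complicated anatomy. For parallel-hole SPECT, the equivalence in (4) fails near the axial frequencies, and the upper bound of Section 4 needs a new argument.
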